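# Limits of conditional probability matching in model-free generalized fiducial inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free generalized fiducial (GF) inference assigns probability $1/(n+1)$ to each of $n+1$ focal sets, and this agrees with frequentist probability after averaging over the data. For a fixed nonconformity score, no countably additive exchangeable law makes the agreement hold conditionally on the data. In this paper it is determined how nearly it can hold. Let $d_n$ be the total variation distance from the GF credal set to the conditional law of the next observation. For every prior on continuous distributions, $\sum_n d_n/n=\infty$ almost surely. Conversely, for every regularly decreasing sequence with $\sum_n a_n/n=\infty$, a proper prior is constructed with $E\,d_n\le a_n$ for all large $n$. Thus a posterior predictive distribution can approach the credal set at rate $1/\log n$, but not at rate $1/(\log n)^{1.01}$. For data recorded on $N$ levels, the smallest possible $E\,d_n$ is shown to have order $1/\log^*N$, uniformly over $2\log^*N+10\le n+1\le\sqrt N$.

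## 1. Introduction

Predictions are made after the data have been seen, but distribution-free guarantees usually average over data that might have been seen. Conformal prediction (CP) is the leading example (Vovk et al., 2005). Williams (2023) derives CP from a GF argument and obtains belief and plausibility functions for arbitrary events, to be used much as a posterior distribution is used. The associated credal set consists of the probability measures that give mass $1/(n+1)$ to every focal set. For iid data, with each observation as its own score, he proves that these masses are within $o_p(n^{-\tau})$ of the true ones for every $\tau<1$.

Since a focal set has mass of order $1/n$, this rate does not say whether GF probabilities are correct for arbitrary events, given the data. For iid data they are not: the total error has mean close to $1/e$. The GF construction assumes only exchangeability, however, and other exchangeable laws might do better. This amounts to asking whether a *pignistic transformation*, meaning a choice of one distribution from the credal set, can be nearly Bayesian. In the binomial model it can be exactly Bayesian (Hannig, 2009; Williams, 2023, Section 5.1).

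In this paper the model-free question is answered by two lower bounds, each with a matching construction. Write $d_n$ for the distance from the credal set to the conditional law of the next observation. Under a single prior, a regularly decreasing rate $a_n$ is attainable for $E\,d_n$ if and only if
$$\sum_n a_n/n=\infty.$$
If instead the exchangeable law may depend on $n$, but the data are recorded on $N$ levels, then the optimal error has order $1/\log^*N$. Here $\log^*N$ is the number of applications of $\log_2$ needed to bring $N$ to at most $1$. These results connect to three lines of work.

First, the identity $d_n=0$ is Hill's assumption $A_{(n)}$, the basis of nonparametric predictive inference (Augustin and Coolen, 2004). Hill (1968) showed that it is incompatible with countable additivity. Finitely additive models were given by Lane and Sudderth (1978) and Hill (1993), and Datta et al. (2025) recently revisited the impossibility for CP. These results are qualitative. I know of no earlier rate under a fixed prior, nor of a proper prior on continuous distributions for which $E\,d_n\to0$ had been proved.

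Second, the closest quantitative work concerns random increasing sequences of integers in $\{1,\dots,N\}$ whose subsequences are hard to tell apart. For $n+1$ integers, Jakobsen (2015) shows that the optimal error has order $1/\log^{(n-1)}N$, where $\log^{(c)}$ is the $c$-fold logarithm. There $n$ is fixed and the constants depend on it. Gravin et al. (2023) give a similar construction, and a lower bound of order $1/\log^{(c)}N$ for any constant $c\le n-1$. Both constructions use a tower of exponentials of height about $n$. It is shown here that, for large samples and mean error $\varepsilon$, the height required has order $1/\varepsilon$. Their construction is used as an ingredient (Lemma 8).

Third, the lower bounds come from a guessing game that extends the threshold argument of Cover (1987). The strategy at finite resolution repeatedly replaces a domain by one of logarithmic size. That idea appears in Cole and Vishkin (1986). Its search-path form is borrowed from private algorithms for finding an interior point (Kaplan et al., 2020; Cohen et al., 2023).

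Section 2 defines the mismatch $d_n$. The lower bounds are proved in Section 3 and the constructions are given in Section 4. Section 5 illustrates the role of the score, and Section 6 concludes.

## 2. Conditional validity and probability matching

**Assumption 1.** *The real random variables $Y_1,\dots,Y_{n+1}$ are exchangeable and almost surely distinct.*

Until Section 5, each observation is its own score. Let $T=(t_1<\dots<t_n)$ be the ordered values of $Y_1,\dots,Y_n$. The focal sets are
$$A_n(1)=(-\infty,t_1],\quad A_n(2)=(t_1,t_2],\quad\dots,\quad A_n(n+1)=(t_n,\infty).$$
The plausibility $\overline\mu(B)$ is the fraction of focal sets that meet $B$, and the belief is $\underline\mu(B)=1-\overline\mu(B^c)$. The credal set $\mathscr C(\mu)$ consists of all probability measures that give each focal set mass $1/(n+1)$ (Williams, 2023, Section 4).

Let $P_n$ be the conditional law of $Y_{n+1}$ given $Y_1,\dots,Y_n$. When the data are drawn from a Bayesian model, this is the posterior predictive distribution.

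**Definition 1 (Mismatch).** *The mismatch is*
$$d_n:=\frac12\sum_{v=1}^{n+1}\Big|P_n\{A_n(v)\}-\frac1{n+1}\Big|.$$

Let $S=(s_1<\dots<s_{n+1})$ be the ordered values of all $n+1$ observations, and let $V$ be the rank of $Y_{n+1}$. By exchangeability, $V$ is independent of $S$ and has the uniform law $\mathsf U$ on $\{1,\dots,n+1\}$. Moreover $T=S_{-V}$, where the subscript denotes deletion of a coordinate. Writing $\mathcal L$ for the law and $\mathrm{TV}$ for total variation distance, put
$$\delta(X):=\mathrm{TV}\{\mathcal L(X,V),\ \mathcal L(X)\otimes\mathsf U\}=E\,\mathrm{TV}\{\mathcal L(V\mid X),\mathsf U\}.$$

**Lemma 2.** *Under Assumption 1, $E\,d_n=\delta(T)$, and*
$$d_n=\min_{\Delta\in\mathscr C(\mu)}\mathrm{TV}(P_n,\Delta)=\sup_B\{P_n(B)-\overline\mu(B)\}=\sup_B\{\underline\mu(B)-P_n(B)\}.$$

**Proof.** The order in which the first $n$ observations arrive is independent of $(T,V)$. Hence $P_n\{A_n(v)\}=P(V=v\mid T)$, which gives $E\,d_n=\delta(T)$.

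Enlarging $B$ to the union of the focal sets it meets preserves $\overline\mu(B)$ and does not decrease $P_n(B)$. The first supremum is therefore $\sum_v[P_n\{A_n(v)\}-1/(n+1)]_+=d_n$. The second follows by taking complements.

Every $\Delta\in\mathscr C(\mu)$ satisfies $\Delta\le\overline\mu$, so $\mathrm{TV}(P_n,\Delta)\ge d_n$. Equality is obtained by rescaling $P_n$ on each focal set, using any distribution on a focal set of $P_n$-mass zero. ∎

Thus $d_n$ is the amount by which the intervals $[\underline\mu(B),\overline\mu(B)]$ must be widened at each end to contain all the conditional probabilities. It is also the error of the best pignistic transformation.

As an illustration, suppose the data are iid. Each $P_n\{A_n(v)\}$ is then beta$(1,n)$, so
$$E\,d_n=(n+1)\int_{1/(n+1)}^1(1-x)^n\,dx=\Big(\frac n{n+1}\Big)^{n+1}\longrightarrow\frac1e .$$

## 3. Constructing lower bounds from a guessing game

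### 3.1 Separating two hidden observations

Suppose that the adjacent values $s_a$ and $s_{a+1}$ are hidden and the rest of $S$ is shown. A *guess* for pair $a$ is a measurable function $\theta_a$ of the $n-1$ visible values, taking values in $[-\infty,\infty]$. It *succeeds* if $s_a\le\theta_a<s_{a+1}$. Let $H(S)$ be the number of successes among $a=1,\dots,n$.

The next lemma converts guesses into a gamble that has expectation zero under every member of the credal set.

**Lemma 3.** *For any guesses there is a function $\varphi$ with $|\varphi|\le1$ such that*
$$E\{\varphi(T,V)\mid Y_1,\dots,Y_n\}\le2d_n,\qquad E\{\varphi(T,V)\mid S\}=\frac{H(S)}{n+1}.$$
*In particular, $E\,d_n\ge E\,H(S)/\{2(n+1)\}$.*

**Proof.** Put $g_a(T):=1\{t_a\le\theta_a(T_{-a})\}$ for $1\le a\le n$, and $g_0:=g_{n+1}:=0$. Define
$$\varphi(T,v):=g_{v-1}(T)-g_v(T).$$
Since $\sum_v\varphi(T,v)=0$, the first conditional expectation equals
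$$\sum_v\varphi(T,v)\Big[P_n\{A_n(v)\}-\frac1{n+1}\Big]\le2d_n.$$

The vectors $S_{-(a+1)}$ and $S_{-a}$ differ only in coordinate $a$, where they equal $s_a$ and $s_{a+1}$, respectively. Therefore
$$\sum_v\varphi(S_{-v},v)=\sum_{a=1}^n\{g_a(S_{-(a+1)})-g_a(S_{-a})\}=\sum_{a=1}^n1\{s_a\le\theta_a<s_{a+1}\}.$$
The second identity follows because $V$ is uniform given $S$. ∎

### 3.2 A lower bound for every prior

By de Finetti's theorem, an infinite exchangeable sequence without ties is iid given a random nonatomic distribution $F$. The following result places no condition on the prior law of $F$.

**Theorem 4.** *If $Y_1,Y_2,\dots$ are exchangeable and almost surely distinct, then*
$$\sum_{n\ge1}\frac{d_n}n=\infty\quad\text{almost surely.}$$

**Proof.** After an increasing change of scale, the observations lie in $(0,1)$. Almost surely none is a dyadic rational. Set $s_0:=0$ and $s_{n+2}:=1$, and let $\theta_a$ be the dyadic rational of smallest denominator in $(s_{a-1},s_{a+2})$. It is unique, because between two dyadic rationals with the same reduced denominator lies one with a smaller denominator. Write $H_n$ for the number of successes at sample size $n$.

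Call a dyadic interval $I=(i2^{-j},(i+1)2^{-j}]$ a *twin* if each of its halves $I_0,I_1$ contains exactly one of $Y_1,\dots,Y_{n+1}$. Distinct twins are disjoint. Let $W_n$ be their number.

Consider consecutive twins, containing $s_a,s_{a+1}$ and $s_{a'},s_{a'+1}$, with $a+1<a'$. Let $r$ be the dyadic rational of smallest denominator in $(s_a,s_{a'+1})$. This interval contains an endpoint of each twin, so $r$ is interior to neither twin. Hence $s_b<r<s_{b+1}$ for some $a<b<a'$. Since $(s_{b-1},s_{b+2})\subseteq(s_a,s_{a'+1})$, the guess $\theta_b$ equals $r$ and succeeds. Consequently,
$$H_n\ge W_n-1. \tag{1}$$

Next, $E(W_n\mid F)=n(n+1)\sum_IF(I_0)F(I_1)\{1-F(I)\}^{n-1}$, so
$$\sum_{n\ge1}\frac{E(W_n\mid F)}{n(n+1)}=\sum_{I:F(I)>0}\frac{F(I_0)F(I_1)}{F(I)}\ge\frac12\sum_I\min\{F(I_0),F(I_1)\}. \tag{2}$$
Start from any dyadic interval $I$ and pass repeatedly to the heavier half. As $F$ has no atoms, the discarded halves have total mass $F(I)$. Summing over all $I$ of length $2^{-j}$ shows that intervals of length at most $2^{-j}$ contribute at least $1$ to the last sum in (2). This holds for every $j$, so (2) is infinite.

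It remains to pass to an almost sure statement. Let $\Phi_n$ be the value of $\varphi(T,V)$ from Lemma 3 at sample size $n$. That lemma and (1) give
$$2\sum_{n\le M}\frac{d_n}n\ge\sum_{n\le M}\frac{E(W_n\mid F)}{n(n+1)}-1+\rho_M, \tag{3}$$
where
$$\rho_M:=\sum_{n\le M}\frac{E(\Phi_n\mid Y_1,\dots,Y_n)-\Phi_n}n+\sum_{n\le M}\frac{\Phi_n-H_n/(n+1)}n+\sum_{n\le M}\frac{W_n-E(W_n\mid F)}{n(n+1)}.$$
Each of these three sums is bounded in $L^2$, uniformly in $M$:

- The terms of the first are martingale differences with variances at most $n^{-2}$.
- The terms of the second also have variances at most $n^{-2}$, and they are orthogonal. Indeed, term $n$ has mean zero given the ordered first $n+1$ observations and $Y_{n+2},Y_{n+3},\dots$, and these determine all later terms.
- Adding an observation creates at most one twin and destroys at most one. Changing an observation therefore changes $W_n$ by at most $2$, and the Efron–Stein inequality gives $\operatorname{Var}(W_n\mid F)\le2(n+1)$. The terms of the third sum thus have summable $L^2$ norms.

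By Fatou's lemma, $\liminf_M|\rho_M|<\infty$ almost surely. The left side of (3) is nondecreasing in $M$, so it diverges. ∎

### 3.3 A lower bound at finite resolution

If the law may be chosen anew for each $n$, then $E\,d_n$ can be made arbitrarily small (Lemma 8). The obstacle is then the precision of the data.

**Definition 5.** *Let $\varepsilon(n,N)$ be the infimum of $E\,d_n$ over all data of the form $Y_i=Z_i+\xi_i$. Here $(Z_1,\dots,Z_{n+1})$ is any exchangeable vector in $\{1,\dots,N\}^{n+1}$, and the tie-breaking variables $\xi_i$ are iid uniform$(0,1)$, independent of it.*

For a finite set $C\subset\mathbb R$, let $B(x,C)$ be the set of elements inspected in a binary search for $x$. The search inspects the lower median $c$ of $C$. It continues among the elements below $c$ if $x\le c$, and among those above $c$ otherwise, until none remain. Then $|B(x,C)|\le\lfloor\log_2|C|\rfloor+1$, and
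$$C\cap[x,y)\ne\emptyset\quad\Longrightarrow\quad B(x,C)\cap B(y,C)\cap[x,y)\ne\emptyset. \tag{4}$$
To see (4), note that until an element of $[x,y)$ is inspected, the two searches coincide and discard no element of $[x,y)$.

Fix $N\ge2$ and an integer $\ell\ge5$, and put $k:=\log^*N$ and $m:=2k+\ell+2$. Algorithm 1 works inward through a block of $m$ consecutive observations, shrinking a set of candidate guesses. The conventions are $\max\emptyset=-\infty$ and $\min\emptyset=\infty$.

> **Algorithm 1: Guesses for one block**
>
> **Input:** $s_1<\dots<s_m$ and $C_1:=\{2,\dots,N\}$.
>
> **Output:** $\theta_1,\dots,\theta_{m-1}$.
>
> 1. For $j=1,\dots,k$, set
>    - $\theta_j:=\max\{c\in B(s_{m+1-j},C_j):c<s_{j+2}\}$,
>    - $\theta_{m-j}:=\min\{c\in B(s_j,C_j):c\ge s_{m-j-1}\}$,
>    - $C_{j+1}:=B(s_j,C_j)\cup B(s_{m+1-j},C_j)$.
> 2. Draw $\sigma$ uniformly from $\{k+1,\dots,k+\ell\}$.
> 3. For $k<a\le\sigma$, set $\theta_a:=\max\{c\in C_{k+1}:c<s_{a+2}\}$.
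> 4. For $\sigma<a\le k+\ell+1$, set $\theta_a:=\min\{c\in C_{k+1}:c\ge s_{a-1}\}$.

The set $C_j$ depends only on the $j-1$ outermost values at each end of the block. Hence no $\theta_a$ depends on $s_a$ or $s_{a+1}$, and these are legitimate guesses.

**Lemma 6.** *If $C_1$ meets $[s_1,s_m)$, then with probability at least $1-4/\ell$ over $\sigma$, some guess of Algorithm 1 succeeds.*

**Proof.** Two searches in the same set share their first element, so $|C_{j+1}|\le2\lfloor\log_2|C_j|\rfloor+1$. Let $u_0:=1$ and $u_{i+1}:=2^{u_i}$, so that $|C_1|<4u_k$. If $|C_j|<4u_{i+1}$ with $i\ge1$, then $|C_{j+1}|\le2u_i+3<4u_i$. It follows that $|C_k|<8$ and $|C_{k+1}|\le5$.

Suppose that every guess in step 1 fails. It is claimed that $C_j$ meets $[s_j,s_{m+1-j})$ for all $j\le k+1$. Assume that this holds for some $j\le k$ but that $C_{j+1}$ misses $[s_{j+1},s_{m-j})$. By (4), the two searches in round $j$ share an element $c$ lying in $[s_j,s_{j+1})$ or in $[s_{m-j},s_{m+1-j})$.

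In the first case, $C_{j+1}$ misses $[s_{j+1},s_{j+2})$, so $c\le\theta_j<s_{j+1}$. In the second case, $C_{j+1}$ misses $[s_{m-j-1},s_{m-j})$, so $s_{m-j}\le\theta_{m-j}\le c$. Either way a guess succeeds. This contradiction proves the claim.

Call an index $a\in\{k+1,\dots,k+\ell+1\}$ *marked* if $C_{k+1}$ meets $[s_a,s_{a+1})$. Between one and five indices are marked. If a marked $a\le\sigma$ fails, then $a+1$ is marked. If a marked $a>\sigma$ fails, then $a-1$ is marked. So if all guesses fail, both $\sigma$ and $\sigma+1$ are marked. This is true for at most four values of $\sigma$. ∎

**Theorem 7.** *For all $n\ge1$, $N\ge2$ and integers $\ell\ge5$,*
$$\varepsilon(n,N)\ge\frac{1-4/\ell}{2(n+1)}\left\lfloor\frac{n+1}{2\log^*N+\ell+2}\right\rfloor .$$

**Proof.** Take $\lfloor(n+1)/m\rfloor$ disjoint blocks of $m$ consecutive coordinates of $S$. In each block $s_1<\dots<s_m$, use Algorithm 1 with one modification. The pairs $a=2,\dots,m-2$ see both $s_1$ and $s_m$. If these two values have the same integer part, those pairs guess $(s_1+s_m)/2$ instead.

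If the integer parts differ, Lemma 6 applies. If they agree, then given all the $Z_i$ and $s_1,s_m$, the intermediate values are the order statistics of $m-2$ uniform variables on $(s_1,s_m)$. The midpoint then lies in $[s_2,s_{m-1})$ with probability $1-2^{3-m}\ge1-4/\ell$.

Each block therefore contributes at least $1-4/\ell$ expected successes. Apply Lemma 3 for each value of $\sigma$ and average. ∎

For example, take $N=2^{64}$ and $\ell=12$. Every exchangeable law for 64-bit data, with ties broken at random, has $E\,d_n>.01$ for all $n\ge71$.

## 4. Characterizing the attainable rates

Both constructions hide the position of an observation by means of the following known result. A proof with explicit constants is included in the Appendix.

**Lemma 8 (Jakobsen, 2015; Gravin et al., 2023).** *Fix an integer $q\ge2$, and let $R_1:=1$ and $R_k:=q^{R_{k-1}+2}$. For every $k$ there are random integers $1\le X_1<\dots<X_k\le R_k$ such that the laws of any two subvectors of equal length are within total variation distance $4k^2/q$.*

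Such a vector will be called *$\eta$-indistinguishable* when these distances are at most $\eta$. The next lemma reduces the analysis to the information that is not hidden.

**Lemma 9.** *Let $\omega$ be a discrete random variable, and let $\mathcal G$ be a $\sigma$-field for which $\omega$ and $V$ are measurable. Suppose that there are probability measures $K_w$ with $E\,\mathrm{TV}\{\mathcal L(T\mid\mathcal G),K_\omega\}\le\eta$. Then*
$$E\,d_n\le\delta(\omega)+2\eta.$$
*Moreover, $\delta(\omega)\le2\,\mathrm{TV}\{\mathcal L(\omega,V),Q\otimes\mathsf U\}$ for every probability measure $Q$.*

**Proof.** Given $\mathcal G$, draw $T'$ from $K_\omega$. The laws of $(T,V)$ and $(T',V)$ are within $\eta$, so $\delta(T)\le\delta(T')+2\eta$. The same kernel maps $\mathcal L(\omega,V)$ to $\mathcal L(T',V)$ and $\mathcal L(\omega)\otimes\mathsf U$ to $\mathcal L(T')\otimes\mathsf U$. Hence $\delta(T')\le\delta(\omega)$.

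The last assertion follows from the triangle inequality, since $\mathrm{TV}\{\mathcal L(\omega),Q\}\le\mathrm{TV}\{\mathcal L(\omega,V),Q\otimes\mathsf U\}$. ∎

### 4.1 Attaining the bound at finite resolution

Only about $\log^*N$ observations fit into one indistinguishable vector. The sample is therefore split into clusters. Their sizes are random, so that a cluster with a missing observation is hard to recognize.

**Theorem 10.** *As $N\to\infty$, uniformly over $n+1\le\sqrt N$,*
$$\varepsilon(n,N)\le\frac{4+o(1)}{\log^*N}+\frac4{n+1}.$$

**Proof.** For $k\ge2$, apply Lemma 8 with $q=4k^4$, obtaining a $k^{-2}$-indistinguishable vector. Put $\beta:=4\log_2q\le q$. Then
$$\log_2(\beta R_i)\le(R_{i-1}+3)\log_2q\le\beta R_{i-1},$$
so $\log^*R_k\le k+\log^*q$. Since $\log^*\sqrt N\ge\log^*N-1$ for large $N$, one can choose $k=\{1-o(1)\}\log^*N$ with $R_k\le\sqrt N$.

Let $L_1,L_2,\dots$ be iid uniform on $\{1,\dots,k\}$, and let $h$ be the first index with $L_1+\dots+L_h\ge n$. Define $w=(w_1,\dots,w_h)$ by $w_j:=L_j$ for $j<h$ and $w_1+\dots+w_h=n$. Its law is
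$$Q_n(w)=k^{-h}(k+1-w_h).$$

To generate the data, draw cluster sizes from $Q_{n+1}$. If cluster $j$ has size $r$, give it the values $(j-1)R_k+X^{(j)}_i$ for $i\le r$, where the $X^{(j)}$ are independent copies of the vector above. These values are distinct and at most $(n+1)R_k\le N$. List them in uniformly random order to obtain $Z_1,\dots,Z_{n+1}$.

Let $\omega$ record how many of the first $n$ observations belong to each cluster. Let $\mathcal G$ be generated by $V$ and the full cluster sizes. Only one cluster loses a value, so Lemma 9 applies with $\eta=k^{-2}$, where $K_w$ generates clusters of sizes $w$ as above and adds the tie-breaking variables.

Fix $w$ with $Q_n(w)>0$ and a rank $v$. Let $j$ be the cluster that holds position $\min\{v,n\}$ under $w$, and let $w^{+j}$ be $w$ with $w_j$ increased by one. Deleting position $v$ from $w^{+j}$ gives $w$. Hence
$$P(\omega=w,V=v)\ge\frac{Q_{n+1}(w^{+j})}{n+1}=\frac{Q_n(w)}{n+1}\,P(L_j<k\mid w).$$
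For $j=h$, the equality uses that $L_h$ is uniform on $\{w_h,\dots,k\}$ given $w$.

Each $j$ corresponds to at most $k+1$ ranks. Two applications of Wald's identity now give
$$\mathrm{TV}\{\mathcal L(\omega,V),Q_n\otimes\mathsf U\}\le\frac{k+1}{n+1}\,E\sum_{j\le h}1\{L_j=k\}=\frac{(k+1)\,E\,h}{k(n+1)}=\frac{2\,E\sum_{j\le h}L_j}{k(n+1)}.$$
Since $\sum_{j\le h}L_j\le n+k$, this is at most $2/k+2/(n+1)$. By Lemma 9,
$$E\,d_n\le\frac4k+\frac4{n+1}+\frac2{k^2}.\qquad ∎$$

**Corollary 11.** *There are absolute constants $c,C>0$ such that*
$$\frac c{\log^*N}\le\varepsilon(n,N)\le\frac C{\log^*N}\qquad\text{whenever }\ 2\log^*N+10\le n+1\le\sqrt N .$$
*If also $N\to\infty$ and $n/\log^*N\to\infty$, one may take $c=1/4-o(1)$ and $C=4+o(1)$.*

**Proof.** The upper bounds follow from Theorem 10 and $\varepsilon(n,N)\le1$. For the lower bounds, use Theorem 7 with $\ell=8$, and then with $\ell\to\infty$ and $\ell=o(\log^*N)$. ∎

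### 4.2 Attaining the bound with a single prior

A single prior must serve all sample sizes at once. The proof of Theorem 4 shows that mismatch at sample size $n$ arises where $F$ splits into pieces of mass about $1/n$. Splitting must continue forever if $F$ is to have no atoms. The construction arranges that only a small fraction of the total mass is split at any one scale.

**Theorem 12.** *Let $a_n>0$ be nonincreasing, with $n^{1/4}a_n$ eventually nondecreasing and $\sum_na_n/n=\infty$. Then there is a countably additive prior on the continuous distributions on $(0,1)$ under which $E\,d_n\le a_n$ for all sufficiently large $n$.*

**Proof.** After replacing finitely many initial terms by a constant, $n^{1/4}a_n$ is nondecreasing for all $n$.

*The partitions.* For $j\ge1$ put
$$b_j:=2^{-j}\Big\lfloor2^j\min\Big\{\frac{a_{2^j}}{20},\frac1{2j}\Big\}\Big\rfloor,\qquad c_j:=b_1+\dots+b_j,\qquad c_0:=0.$$
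By Cauchy condensation, $\alpha_j:=a_{2^j}/20$ has a divergent sum. Condensing again gives $\sum_i\min\{2^i\alpha_{2^i},1/2\}=\infty$, and therefore $\sum_j\min\{\alpha_j,1/(2j)\}=\infty$. Rounding loses at most $1$ in total, so $c_j\to\infty$.

Divide $(c_{j-1},c_j]$ into $2^jb_j$ dyadic intervals of length $2^{-j}$, called *tiles of level $j$*. Add the tile $(-1,0]$, of level $0$. For $g\ge0$, the tiles in $(g-1,g]$, translated to $(0,1]$, form a finite partition called *generation $g$*. Tiles are dyadic and their lengths do not increase along the line. Each generation therefore refines the preceding one, and the tiles form a tree.

*The prior.* For $g\ge1$, let $\lambda_g$ be the smallest tile length in generation $g$. By Lemma 8, choose a $2^{-g}\lambda_g^2$-indistinguishable vector with as many coordinates as generation $g$ has tiles. Let $N_g$ be an integer bound on its values.

Give each tile of generation $g-1$ an independent copy of this vector. Assign coordinate $i$ of that copy to the tile's $i$th child from the left, as the child's *digit*. For $x\in(0,1]$, let $e_g(x)$ be the digit of its tile in generation $g$, and define
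$$G(x):=\sum_{g\ge1}\frac{e_g(x)}{(N_1+2)\cdots(N_g+2)}\in(0,1).$$
Distinct points eventually fall in different children of a common tile, so $G$ is strictly increasing.

Let $F$ be the image of the uniform distribution under $G$. It has no atoms, and its law is the prior. The data are $Y_i=G(U_i)$, with $U_i$ iid uniform and independent of $G$. In particular, $V$ is the rank of $U_{n+1}$.

*The visible information.* Fix $n\ge2$ and put $J:=\lfloor\log_2n\rfloor$. Call a tile *large* if its level is at most $J$, and *tiny* if its level exceeds $4J$. The tiles in $(c_J,c_J+1]$ are called *leaves*. Modulo $1$ they partition $(0,1]$, and the leaf of $x$ is the first tile of $x$ that is not large. Note that $c_{4J}-c_J\le(\ln4)/2<1$.

Cut $(c_J-1,c_J]$ at all tile endpoints and at the points $c_j-1$ for $J<j\le4J$. Translate the pieces into $(0,1]$ and call them *cells*. Tile endpoints in this interval are multiples of $2^{-J}$. Every cut is therefore a leaf endpoint modulo $1$, and every cell is a union of leaves. By construction:

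- (a) All points of a cell lie in the same large tiles.
- (b) The leaves of a cell either have equal lengths or are all tiny.
- (c) Every proper descendant of a leaf is tiny.

Let $\omega$ record the cell of each ordered value of $U_1,\dots,U_n$, and which of these values share a leaf. Let $\mathcal E$ be the event that no two of them share a tiny tile. Then $P(\mathcal E^c)\le n^22^{-4J}=O(n^{-2})$.

Let $g_0$ be the first generation containing a tile that is not large, so that $\lambda_g<1/n$ for $g\ge g_0$. Condition on $\mathcal G:=\sigma(U_1,\dots,U_{n+1})$, and call a tile *occupied* if it contains one of $U_1,\dots,U_n$. Modify the digits in all generations $g\ge g_0$ as follows: if a tile has $r$ occupied children, give those children the first $r$ coordinates of its vector. Each generation has at most $n$ occupied tiles. The conditional law of $T$ therefore changes in total variation by at most
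$$n\sum_{g\ge g_0}2^{-g}\lambda_g^2\le1/n .$$

The vectors within a generation are iid. The modified law thus depends only on the tiles of generation $g_0-1$ containing the ordered points, and on which points share a tile in each later generation. On $\mathcal E$, properties (a) and (c) show that $\omega$ determines this information. Lemma 9 gives
$$E\,d_n\le\delta(\omega)+O(1/n). \tag{5}$$

*The rank given $\omega$.* For a cell $D$, let $|D|$ be its length, $m_D$ the number of $U_1,\dots,U_n$ in it, and $r_D$ its number of occupied leaves. Let $\pi_D$ be the probability, given $\omega$, that $U_{n+1}$ falls in an unoccupied leaf of $D$. Let $\Gamma$ be the number of cells.

Fix a value of $\omega$ that can occur on $\mathcal E$. Given also that $U_{n+1}$ falls in an unoccupied leaf of $D$, its position relative to the occupied leaves of $D$ is uniform over the $r_D+1$ possibilities. To see this, use (b). If the leaves have equal lengths, the occupied ones form a uniformly random subset of size $r_D$, and the new leaf is uniform among the rest. If the leaves are tiny, the $m_D+1$ points in $D$ are iid conditioned on lying in distinct leaves, and so are exchangeable.

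Associate with each occupied leaf the rank, among $U_1,\dots,U_n$, of its lowest point. These ranks are distinct. For a leaf in $D$, the variable $V$ takes the associated value with conditional probability at least $\pi_D/(r_D+1)$. Hence
$$1-\mathrm{TV}\{\mathcal L(V\mid\omega),\mathsf U\}\ge\sum_Dr_D\min\Big\{\frac{\pi_D}{r_D+1},\frac1{n+1}\Big\}\ge\sum_D\min\Big\{\pi_D,\frac{r_D}{n+1}\Big\}-\frac\Gamma{n+1}.$$
Since $\pi_D\le|D|$ and $r_D/(n+1)\le m_D/n$, it follows that
$$\mathrm{TV}\{\mathcal L(V\mid\omega),\mathsf U\}\le\sum_D\Big(|D|-\frac{m_D}n\Big)_++\Big(1-\sum_D\pi_D\Big)+\Big(1-\sum_D\frac{r_D}{n+1}\Big)+\frac\Gamma{n+1}. \tag{6}$$

Let $\kappa$ be the probability that $U_{n+1}$ falls in an occupied leaf. Then $E(1-\sum_D\pi_D)=\kappa$. Each of $U_1,\dots,U_n$ shares a leaf with an earlier point with probability at most $\kappa$, so $E(n-\sum_Dr_D)\le n\kappa$. Also, $m_D$ is binomial$(n,|D|)$. All terms on the right of (6) are nonnegative, and taking expectations gives
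$$\delta(\omega)\le\frac1{2\sqrt n}\sum_D\sqrt{|D|}+2\kappa+\frac\Gamma n+O(1/n). \tag{7}$$

*The rate.* The assumptions on $a_n$ give $b_j\le a_n/20$ for $j>J$, and $b_j\le(a_n/20)(n/2^j)^{1/4}$ for $j\le J$. Before the $3J$ additional cuts, each cell is contained in a different large tile. Each additional cut increases $\Gamma$ and $\sum_D\sqrt{|D|}$ by at most $1$. Summing geometric series,
$$\begin{aligned}
\frac1{2\sqrt n}\sum_D\sqrt{|D|}&\le\frac{1+3J+\sum_{j=1}^J2^{j/2}b_j}{2\sqrt n}\le.16\,a_n+O\Big(\frac{\log n}{\sqrt n}\Big),\\
\frac\Gamma n&\le\frac{1+3J+\sum_{j=1}^J2^jb_j}n\le.13\,a_n+O\Big(\frac{\log n}n\Big),\\
\kappa&\le n\sum_{j>J}2^{-j}b_j\le.1\,a_n .
\end{aligned}$$
By (5) and (7), $E\,d_n\le a_n/2+O(n^{-1/2}\log n)$. The last term is $o(a_n)$, because $a_n\ge a_1n^{-1/4}$. ∎

**Corollary 13.** *Let $a_n>0$ be nonincreasing, with $n^{1/4}a_n$ eventually nondecreasing. Some prior on continuous distributions has $E\,d_n=O(a_n)$ if and only if $\sum_na_n/n=\infty$.*

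**Proof.** Sufficiency is Theorem 12. Necessity follows by taking expectations in Theorem 4. ∎

For example, the rate $1/(\log n\,\log\log n)$ is attainable, and $1/\{\log n\,(\log\log n)^{1.01}\}$ is not.

The average error on a single focal set is $2d_n/(n+1)$. For this average, the rate $o_p(n^{-\tau})$ of Williams (2023) extends to $\tau=1$ under a suitable prior, and the further gain in mean is only logarithmic. Under such a prior, the rescaling in Lemma 2 gives a pignistic transformation that is asymptotically Bayesian.

## 5. Illustration of the role of the nonconformity score

The lower bounds apply to any fixed score $t(Y_i)$ without ties, on any sample space. One plays the guessing game with the ordered scores and conditions on the full observations in the first inequality of Lemma 3. In Theorem 7, $N$ is then the number of levels on which the score is recorded. This covers split CP, conditionally on the data used to fit the score.

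Some restriction on the score is necessary. The following example uses a modular device in the spirit of Bian and Barber (2023). Let the data be iid uniform$(0,1)$, and write $(n+1)Y_i=M_i+Y_i'$ with $M_i$ an integer and $Y_i'\in[0,1)$. Give observation $i$ the score
$$\operatorname{rank}(Y_i')+M_1+\dots+M_{n+1}\pmod{n+1}.$$
These scores are almost surely distinct, and each is symmetric in the other observations. Given $Y_1,\dots,Y_n$ and $Y_{n+1}'$, the last score is uniform because $M_{n+1}$ is uniform. The true distribution therefore belongs to the resulting credal set, although this score does not measure how unusual an observation is.

## 6. Concluding remarks

For a fixed score, model-free GF probabilities can be approximately correct given the data. The approximation improves at best logarithmically in the sample size, and at best as $1/\log^*N$ in the resolution. The laws that attain these limits are highly irregular and are not proposed for data analysis.

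Three questions are left open. The asymptotic constant in Corollary 11 is located only between $1/4$ and $4$. The law in Theorem 10 is finitely exchangeable, as Assumption 1 permits, and it has not been shown that a mixture of iid laws attains the same order. Finally, it is not determined whether Theorem 4 extends to natural data-dependent scores, such as distance from the sample mean.

## Appendix A.

**Proof of Lemma 8.** The construction is that of Gravin et al. (2023). For $k=1$, take $X_1=1$.

Suppose that $X'_1<\dots<X'_{k-1}\le R:=R_{k-1}$ has been constructed, with error $\eta_{k-1}$. Given $X'$, draw independently $X_1$ uniform on $\{1,\dots,q^{R+1}\}$ and $\gamma_i$ uniform on $\{1,\dots,q^{X'_i}\}$ for $i<k$. Set $X_{i+1}:=X_i+\gamma_i$. Then
$$\sum_{j<i}\gamma_j\le2q^{X'_i-1},\qquad\sum_{j<k}\gamma_j\le2q^R, \tag{8}$$
so $X_k\le q^{R+2}=R_k$.

For $i_1<\dots<i_r$, represent the corresponding subvector as
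$$(X_{i_1},\ X_{i_2}-X_{i_1},\ \dots,\ X_{i_r}-X_{i_{r-1}}).$$
Call $X_1,\gamma_{i_2-1},\dots,\gamma_{i_r-1}$ its leading terms, and condition on $X'$ and on the remaining $\gamma_j$. The leading terms are then independent and uniform. By (8), each coordinate is its leading term shifted by at most a fraction $2/q$ of that term's range. The displayed vector is therefore within total variation distance $2r/q$ of the vector of leading terms.

The law of the leading terms is obtained from that of $(X'_{i_2-1},\dots,X'_{i_r-1})$ by a kernel that does not depend on the indices. Comparing two index sets gives $\eta_k\le\eta_{k-1}+4k/q$, and so $\eta_k\le4k^2/q$. ∎
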